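\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\up}{\bar u}

\title{On the Optimality of Subgradient Methods for Weakly Convex Minimization under KL Conditions and Subgradient Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
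\maketitle

\begin{abstract}
We study the dimension-free oracle complexity of minimizing a nonsmooth $\rho$-weakly convex function whose subgradient norms, at optimality gap $s$, lie between the Kurdyka--{\L}ojasiewicz (KL) bound $\mu s^\theta$ and the growth bound $\max\{G,Ls^\theta\}$. Let $K(s)$ be the ratio of the second bound to the first, and let $N(s)=1+\rho s^{1-2\theta}/\mu^2$. A restarted subgradient method reduces the gap from $\Delta$ to $\epsilon$ in $O(\int_\epsilon^\Delta K^2N\,ds/s)$ steps. For every $\theta\in[0,1)$ we prove a matching lower bound for all randomized algorithms that use exact values and subdifferentials, provided that $L/\mu$ and $\Delta/\epsilon$ exceed a constant depending on $\theta$ and that $\ln N=O(K^2)$. Thus the costs of nonsmoothness and nonconvexity multiply, although every stationary point is a global minimizer. For $\theta=1/2$, under the same provisos, this determines the optimal sublinear and linear rates in all parameters, and unbiased stochastic subgradients attain them too. The condition $\ln N=O(K^2)$ cannot be removed. Beyond it, an extrapolation scheme saves an unbounded factor, while the lower bound remains valid with $N^{1-O(1/K^2)}$ in place of $N$.
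\end{abstract}

{\bf Keywords:} weakly convex optimization, KL condition, subgradient upper bound, oracle complexity, stochastic subgradient.

{\bf MSC Classification:} 90C26, 90C60, 68Q25, 49J52.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \varphi(x),
\end{equation}
where $\varphi:\R^d\to\R$ is $\rho$-weakly convex and attains its minimum $\varphi^*$. The function need not be smooth or Lipschitz continuous. We write $\gap(x)=\varphi(x)-\varphi^*$ and assume $\gap(0)\le\Delta$. Our reference method is Algorithm~\ref{alg:sub}, whose parameters are given in Section~\ref{sec:upper}.

\begin{algorithm}[ht]
\caption{Restarted normalized subgradient method for \eqref{eq:problem}}\label{alg:sub}
\begin{algorithmic}[1]
\State $x:=0$, $s:=\Delta$;
\While{$s>\epsilon$}
\State From $x^0=x$, take $T_s$ steps $x^{k+1}=x^k-\beta_s\,g^k/\|g^k\|$, $g^k\in\partial\varphi(x^k)$ (return $x^k$ if $g^k=0$);
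\State Let $x$ be the iterate of least value, and set $s:=s/2$;
\EndWhile
\State Return $x$.
\end{algorithmic}
\end{algorithm}

Fast rates for such methods come from two kinds of assumptions. An error bound, such as the KL inequality, keeps the subgradients from being too small. A subgradient upper bound keeps them from being too large. Zhu, Zhao and Zhang~\cite{ZZZ} organized both kinds of conditions for weakly convex functions. They obtained an $O(1/T)$ rate under the KL condition with exponent $1/2$, and linear rates under further conditions.

These results describe one family of algorithms. They leave open whether a bundle method, a momentum method or a randomized method could make better use of the same assumptions. We address that question here.

\subsection{Motivating examples}

{\tt Example 1 (robust solution of nonlinear equations).} Let $F:\R^d\to\R^m$, $m\le d$, have a Lipschitz Jacobian whose singular values lie in $[a,b]$, with $a>0$. Then $\varphi=\|F\|_1$ is weakly convex, and away from the solutions its subgradient norms lie in $[a,b\sqrt m]$. Subgradient methods converge linearly near the solutions of such sharp problems~\cite{DDMP}. We would like to know the least cost of the whole computation, including the time needed to get near a solution.

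{\tt Example 2 (what is lost with smoothness).} A function with a $\rho$-Lipschitz gradient is $\rho$-weakly convex and satisfies $\|\nabla\varphi\|^2\le2\rho\gap$. If also $\gap\le\kappa\|\nabla\varphi\|^2$, gradient descent needs $O(\rho\kappa\ln(\Delta/\epsilon))$ steps~\cite{KNS}. All three properties make sense for nonsmooth functions. However, the subgradient analysis based on them gives only $O((\rho\kappa)^2\ln(\Delta/\epsilon))$. We show that the square is unavoidable.

\subsection{Related literature}

Normalized subgradient steps go back to Shor~\cite{Shor}, and restarts under convex error bounds are analyzed in~\cite{YL}. Davis and Drusvyatskiy~\cite{DD} introduced the Moreau envelope analysis for weakly convex functions. Grimmer~\cite{Grimmer} replaced Lipschitz continuity by a bound in terms of the optimality gap. Further non-Lipschitz results appear in~\cite{LZZS,ZZZ}, and Liao and Zheng~\cite{LZ} obtain faster rates when quadratic growth dominates the weak convexity modulus.

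For smooth functions, Yue, Fang and Lin~\cite{YFL} proved that gradient descent is optimal under the KL condition with exponent $1/2$. Other exponents are considered in~\cite{MKT}, and heavy-tailed noise in~\cite{OW}. These results do not measure the cost of nonsmoothness with an exact oracle.

The closest work is that of Li and Pan~\cite{LP}. They show that $\Omega(\rho G^2\Delta/\varepsilon^4)$ exact oracle calls are needed to find an $\varepsilon$-stationary point of a $G$-Lipschitz weakly convex function, for small $\varepsilon$ and $\Delta\le(G^2/\rho)\exp(G^2/(200\varepsilon^2))$. See~\cite{Liu} for parallel algorithms and~\cite{Kor} for Goldstein stationarity. Very large gaps in the stationarity problem are the subject of~\cite{Large}. We have not compared our bounds with those of~\cite{Large}, and we claim no priority concerning that problem.

A lower bound for stationarity needs large subgradients only at the points that an algorithm can reach. Under a KL condition they must be large at every nonoptimal point, and they must also obey the upper bound at every level of the objective. Our construction is designed for these two requirements.

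\subsection{Main contributions and outline of the paper}

The main contribution is a lower bound for every KL exponent $\theta\in[0,1)$, valid for randomized algorithms in sufficiently high dimension. In the notation of the abstract, it requires $L/\mu$ and $\Delta/\epsilon$ to exceed a constant depending on $\theta$. It matches the guarantee of Algorithm~\ref{alg:sub}, up to a factor depending on $\theta$, whenever $\ln N\le K^2$ between the levels $\epsilon$ and $\Delta$. The second contribution is an extrapolation scheme that improves this guarantee by an unbounded factor as $\ln N/K^2\to\infty$. We do not determine the exact complexity in that regime.

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:cond} states the conditions and the results. Upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:sto} treats stochastic subgradients. Two technical proofs are placed in the appendix.

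\section{Preliminaries}\label{sec:pre}

\subsection{Weak convexity and subdifferentials}

The norm is Euclidean. Vector inequalities and positive parts are taken coordinatewise, and $\one$ is the all-ones vector. A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. In that case~\cite{Vial},
\begin{equation}\label{eq:wc}
\varphi(z)\ge\varphi(x)+\langle g,z-x\rangle-\tfrac\rho2\|z-x\|^2\qquad\text{for all }g\in\partial\varphi(x).
\end{equation}
As in the convex case, the directional derivative is $\varphi'(x;v)=\max_{g\in\partial\varphi(x)}\langle g,v\rangle$, and it is sublinear in $v$. A maximum of finitely many $\rho$-weakly convex functions is $\rho$-weakly convex. Its directional derivative is the largest among those of the active functions.

If $h$ is $\rho$-weakly convex and $\Theta:\R\to\R$ is convex, nondecreasing and $M$-Lipschitz, then $\Theta\circ h$ is $M\rho$-weakly convex. Indeed, $\Theta$ is a supremum of affine functions with slopes in $[0,M]$.

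\subsection{The oracle model}

An algorithm knows the dimension and the parameters of the function class. It chooses each query, and finally its output, as a measurable function of a random seed and the earlier answers. The oracle answers a query $x$ with $\varphi(x)$ and the whole set $\partial\varphi(x)$.

The complexity $\cT(\epsilon)$ of a class is the least $T$ with the following property. Some algorithm, on every function of the class in every dimension, makes at most $T$ calls and outputs a point of gap at most $\epsilon$ with probability at least $1/2$.

\section{KL conditions and subgradient upper bounds}\label{sec:cond}

\begin{definition}[The function class]\label{def:class}
Let $\theta\in[0,1)$, $L\ge\mu>0$, $G,\rho\ge0$ and $\Delta>0$. With the convention $0^0=1$, put
\[
\ell(s)=\mu s^\theta,\qquad u(s)=\max\{G,Ls^\theta\}.
\]
The class $\cF$ consists of the $\rho$-weakly convex functions $\varphi:\R^d\to\R$, with $d$ arbitrary, that attain their minimum, have $\gap(0)\le\Delta$, and satisfy the following for all $x$ and $g\in\partial\varphi(x)$:
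\begin{itemize}
\item[(KL).] $\|g\|\ge\ell(\gap(x))$ whenever $\gap(x)>0$.
\item[(B).] $\|g\|\le u(\gap(x))$.
\end{itemize}
\end{definition}

For $\theta=1/2$, (KL) is the global KL condition of~\cite{ZZZ} with modulus $\kappa=\mu^{-2}$. Up to a factor $\sqrt2$ in $u$, (B) is their condition
\begin{equation}\label{eq:BG}
\|g\|^2\le L^2\gap(x)+G^2. \tag{B$_{\rm G}$}
\end{equation}
This is equivalent to their Moreau envelope condition (B$_3$), and it implies linear growth of the subgradients~\cite[Proposition 3.3]{ZZZ}. For general $\theta$, the choice $G\ge L\Delta^\theta$ describes subgradients bounded by $G$ on the initial sublevel set.

The complexity is expressed through
\[
K(s)=\frac{u(s)}{\ell(s)},\qquad N(s)=1+\frac{\rho s}{\ell(s)^2},\qquad \chi(s)=\frac{\ln N(s)}{K(s)^2},\qquad
\cI(\epsilon)=\int_\epsilon^\Delta K(s)^2N(s)\,\frac{ds}{s}.
\]
The function $K$ is nonincreasing. When $s$ changes by a bounded factor, so do $K$, $N$ and $1+\chi$. We use this to pass between integrals and sums over geometric sequences of levels.

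\begin{theorem}[Oracle complexity]\label{thm:main}
For each $\theta\in[0,1)$ there are $c,C>0$, depending only on $\theta$, such that the following holds. If $L\ge C\mu$ and $0<\epsilon\le c\Delta$, then
\[
c\int_\epsilon^\Delta K^2N\,e^{-C\chi}\,\frac{ds}{s}\ \le\ \cT(\epsilon)\ \le\ C\int_\epsilon^\Delta K^2N\,e^{-c\chi^{1/3}}\,\frac{ds}{s}.
\]
Algorithm~\ref{alg:sub} needs $O(\cI(\epsilon))$ calls. In particular, if $\chi\le1$ on $[\epsilon,\Delta]$, then $\cT(\epsilon)\asymp\cI(\epsilon)$ and Algorithm~\ref{alg:sub} is optimal.
\end{theorem}

Here $\asymp$ hides factors that depend only on $\theta$. The theorem combines Theorems~\ref{thm:sub}, \ref{thm:extra} and~\ref{thm:lower} below.

\begin{corollary}\label{cor:table}
Suppose $L\ge C\mu$ and $\epsilon\le c\Delta$. Under the further conditions listed in Table~\ref{tab:rates}, $\cT(\epsilon)$ has the order shown there, and Algorithm~\ref{alg:sub} attains it.
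\end{corollary}

\begin{table}[ht]
\centering
\caption{Optimal complexities, assuming $L\ge C\mu$ and $\epsilon\le c\Delta$}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Exponent & Further condition & Order of $\cT(\epsilon)$\\
\midrule
$\theta=\frac12$, $\kappa=\mu^{-2}$ & $\ln(1+\rho\kappa)\le\kappa L^2$ & $\displaystyle(1+\rho\kappa)\,\kappa\Big(L^2\ln\frac\Delta\epsilon+\frac{G^2}{\epsilon}\Big)$\\[3mm]
$\theta=0$, $G=0$ & $\ln(1+\rho\Delta/\mu^2)\le L^2/\mu^2$ & $\displaystyle\frac{L^2}{\mu^2}\Big(\frac{\rho\Delta}{\mu^2}+\ln\frac\Delta\epsilon\Big)$\\[3mm]
$0<\theta<1$, $G>0$ & $\epsilon$ small, given the other parameters & $\displaystyle\frac{G^2}{\mu^2\epsilon^{2\theta}}+\frac{\rho G^2}{\mu^4\epsilon^{4\theta-1}}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
In the first two rows $\chi\le1$, and one evaluates $\cI(\epsilon)$. In the third, $K(s)=G/(\mu s^\theta)$ for small $s$, and $\chi(s)\to0$ as $s\to0$. The interval $[\epsilon,2\epsilon]$ gives the lower bound. For the upper bound, $\int_\epsilon^\Delta s^{-1-2\theta}ds=O(\epsilon^{-2\theta})$. Also $\int_\epsilon^\Delta s^{-4\theta}ds$ is $O(\epsilon^{1-4\theta})$ if $\theta>1/4$, and is $o(\epsilon^{-2\theta})$ otherwise. The levels where $Ls^\theta>G$ contribute an amount independent of $\epsilon$.
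\end{proof}

\begin{remark}
The condition in the first row holds whenever $\rho\le L^2$. Taking $L^2=2\rho$ and $G=0$ gives the order $(\rho\kappa)^2\ln(\Delta/\epsilon)$ announced in Example 2, for large $\rho\kappa$.
\end{remark}

\begin{remark}
For $\theta=1/2$ and $G=0$ the function $\chi$ is constant, and $\cT(\epsilon)/\cI(\epsilon)$ lies between $ce^{-C\chi}$ and $Ce^{-c\chi^{1/3}}$. Thus $\cI(\epsilon)$ is the optimal order if and only if $\chi$ stays bounded. For a fixed large ratio $L/\mu$, the complexity still grows at least like $\rho^{1-C\mu^2/L^2}$ as $\rho\to\infty$.
\end{remark}

\section{Convergence analysis}\label{sec:upper}

The algorithms of this section are deterministic. They use one arbitrary subgradient per call and do not need to know $\varphi^*$. Fix a level $s>0$, and put $\lo=\ell(s/4)$, $\up=u(2s)$ and
\[
r=\min\Big\{\frac{\lo}{2\rho},\frac{s}{4\lo}\Big\},\quad \delta=\frac{\lo r}{2},\quad \beta_s=\frac{\lo r}{4\up},\quad Q=\frac{16\up^2}{\lo^2},\quad T_s=\lceil Q\rceil\Big\lceil\frac{s}{2\delta}\Big\rceil.
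\]
Then $s/\delta=\max\{4\rho s/\lo^2,8\}$, and
\begin{equation}\label{eq:sizes}
16\le Q\le2^{10}K(s)^2,\qquad N(s)\le s/\delta\le64N(s).
\end{equation}

\subsection{The restarted subgradient method}

The next lemma combines Shor's distance argument with a standard variational argument.

\begin{lemma}[Basic descent]\label{lem:descent}
Let $\varphi\in\cF$ and $s/2<\gap(x^0)\le s$. Within $Q$ normalized steps of length $\beta_s$, an iterate satisfies $\varphi(x^k)\le\varphi(x^0)-\delta$. The first such iterate has $\|x^k-x^0\|\le2r$.
\end{lemma}

\begin{proof}
For $0<\ell'<\lo$, minimize $\varphi+\ell'\|\cdot-x^0\|$ over the ball of radius $r$ about $x^0$. An interior minimizer has a subgradient of $\varphi$ of norm at most $\ell'$. By (KL) its gap is below $s/4$, so its value is at most $\varphi(x^0)-\lo r$. A boundary minimizer has value at most $\varphi(x^0)-\ell'r$. Letting $\ell'\to\lo$, we find $z$ with $\|z-x^0\|\le r$ and $\varphi(z)\le\varphi(x^0)-2\delta$.

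Suppose that $\|x^k-z\|\le r$ and $\varphi(x^k)>\varphi(x^0)-\delta$. Then $A:=\varphi(x^k)-\varphi(z)>\delta\ge\rho r^2$, and \eqref{eq:wc} gives $\langle g^k,x^k-z\rangle\ge A/2$. Let $t=\gap(x^k)$. If $t\le2s$, then $\|g^k\|\le\up$. If $t>2s$, then $A\ge t/2$ and $\|g^k\|\le\up t/(2s)$. In both cases $\langle g^k,x^k-z\rangle\ge\beta_s\|g^k\|$, so
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\beta_s^2 .
\]
This can happen at most $r^2/\beta_s^2=Q$ times, and meanwhile the iterates stay within distance $r$ of $z$.
\end{proof}

\begin{theorem}\label{thm:sub}
For $\varphi\in\cF$ and $\epsilon\le\Delta/2$, Algorithm~\ref{alg:sub} returns a point of gap at most $\epsilon$ after $O(\cI(\epsilon))$ calls.
\end{theorem}

\begin{proof}
By (KL), a zero subgradient occurs only at a minimizer. Suppose that a stage starts with gap at most $s$. Applying Lemma~\ref{lem:descent} repeatedly along its iterates shows that one of them has gap at most $s/2$. By \eqref{eq:sizes}, $T_s=O(K(s)^2N(s))$. Now sum over the stages.
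\end{proof}

\subsection{Improvement by extrapolation}

A long path of bounded speed is nearly straight at most scales. This principle is familiar from quantitative differentiation~\cite{Dor,Jones}. We exploit it by trying to repeat the last displacement, as in the pattern moves of Hooke and Jeeves~\cite{HJ}.

Call a number \emph{admissible} if it lies in $(\varphi^*+s/2,\varphi^*+s]$. A \emph{$(D,v,q)$-routine} takes a number $a$ and an evaluated point $x$ with $\varphi(x)\le a$. Whenever $a$ and $a-D$ are admissible, it makes at most $qD$ calls and returns an evaluated point $x'$ with
\[
\varphi(x')\le a-D,\qquad\|x'-x\|\le vD .
\]
In consecutive uses, $a$ is lowered by $D$ each time. Lemma~\ref{lem:descent} provides a $(\delta,4/\lo,Q/\delta)$-routine: return $x$ if $\varphi(x)\le a-\delta$, and otherwise take subgradient steps.

\begin{lemma}[Boosting]\label{lem:boost}
Let $M\ge32$ be an integer, and put $V=32/\lo$ and $J=\lceil512M^2Q\rceil$. Given a $(D,v,q)$-routine with $qD\ge1$ and $(1+2/M)v\le V$, there is an $(M2^JD,\,(1+2/M)v,\,\frac{31}{32}q)$-routine.
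\end{lemma}

\begin{proof}
We define procedures $P_j$ that lower the level by $D_j=M2^jD$. The procedure $P_0$ uses the given routine $M$ times. The \emph{saving} $\phi\in[0,1]$ of a run of $P_j$ is defined by requiring that the run use the given routine $(1-\phi)M2^j$ times.

On input $(a,x)$, the procedure $P_j$ first runs $P_{j-1}$ and obtains $x+z_1$, with saving $\phi_1$. If $\phi_1<1/4$, it tests whether
\[
\varphi(x+2z_1)\le a-D_j+D_{j-1}/M .
\]
If the test succeeds, it moves to $x+2z_1$ and completes the decrease with $2^{j-1}$ uses of the given routine. If the test fails or is not made, it runs $P_{j-1}$ again from $x+z_1$ and obtains $x+z_1+z_2$.

Let $\omega$ be the displacement of the run divided by $D_j$. When $P_{j-1}$ is run twice, $\omega$ and $\phi$ are the averages of their values $\omega_1,\omega_2$ and $\phi_1,\phi_2$ for the two halves. After a successful test,
\[
\|\omega\|\le\|\omega_1\|+\frac{v}{2M},\qquad \phi-\phi_1=\frac{1-\phi_1}{2}-\frac1{2M}\ge\frac14 .
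\]
By induction, $\|\omega\|\le(1+2\phi/M)v\le V$.

After a failed test, $\varphi$ rises from at most $a-D_j$ to more than $a-D_j+D_{j-1}/M$ along the segment from $x+z_1+z_2$ to $x+2z_1$. Between these values the subgradient norms are at most $\up$. Hence $\|\omega_1-\omega_2\|\ge1/(M\up)$. With $\zeta=1/(2M\up)^2$, the parallelogram law gives
\[
\|\omega\|^2\le\tfrac12\big(\|\omega_1\|^2+\|\omega_2\|^2\big)-\zeta .
\]
We claim that $V^2-\|\omega\|^2\ge j\zeta(1-8\phi)$ for every run of $P_j$. This is clear for $j=0$. If the test succeeds or is not made, then $\phi\ge1/8$ and the right side is nonpositive. If it fails, the last display gives the induction step.

Since $J\zeta\ge2V^2$, every run of $P_J$ has $\phi\ge1/16$. It makes at most $2^J\le qD_J/32$ tests. Its total number of calls is therefore at most $\frac{31}{32}qD_J$.
\end{proof}

\begin{theorem}\label{thm:extra}
There are absolute constants $c,C>0$ such that, for $\epsilon\le\Delta/2$,
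\[
\cT(\epsilon)\le C\int_\epsilon^\Delta K^2N e^{-c\chi^{1/3}}\frac{ds}s .
\]
\end{theorem}

\begin{proof}
Fix $s$ and let $M=\lfloor2^{-7}\chi(s)^{1/3}\rfloor$. If $M<32$, use the basic routine. Otherwise apply Lemma~\ref{lem:boost} to it $M$ times, which is allowed because $(1+2/M)^M<8$. By \eqref{eq:sizes},
\[
\log_2\big((M2^J)^M\big)\le2^{20}M^3K(s)^2\le\tfrac12\ln N(s),
\]
so the resulting decrement is at most $\delta\sqrt{N(s)}\le s/8$. In either case we have a routine with
\[
D\le s/8,\qquad qs=O\big(K(s)^2N(s)e^{-c\chi(s)^{1/3}}\big).
\]

Given $x$ with $\gap(x)\le s$, use this routine $\lfloor s/(4D)\rfloor$ times, starting from $a=\varphi(x)$. Stop in any event when the budget of $qs/4$ calls is spent, and keep the best point seen. If $\gap(x)>3s/4$, all levels involved are admissible and the value falls by at least $s/8$. Thus the new gap is always at most $7s/8$. Sum over the levels $s=(7/8)^i\Delta>\epsilon$.
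\end{proof}

\section{Lower complexity bound}\label{sec:lower}

Throughout this section let
\[
p=\frac1{1-\theta},\qquad C_0=8p+432,\qquad C_1=4C_0+2,
\]
and assume $L\ge128C_1\mu$ and $\epsilon\le4^{-p}\Delta$. If $\theta=0$, we replace $L$ by $\max\{G,L\}$, which does not change $\cF$.

The hard function is a maximum with one piece for each coordinate. Piece $k$ decreases steeply in coordinate $k$, as in the classical convex construction~\cite{NY}; this produces the factor $K^2$. A concave term lowers the piece when later coordinates become positive; this produces the factor $N$. A convex term penalizes lagging behind a prescribed curve; this prevents points of small slope. All terms are nonincreasing in every coordinate, so nonnegative descent directions for different pieces can be added. Monotonicity is also used in~\cite{LP}, and geometrically shrinking scales in~\cite{YFL}.

\subsection{Construction of the hard function}

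The curve must move slowly, use new coordinates often, and cover a definite distance in those new coordinates. The following lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}[The curve]\label{lem:curve}
Let $K\ge64$ and $R\ge2^{10}\lambda>0$. There are an integer $n\ge\frac{K^2}{96}(R/\lambda)^{1-1024/K^2}$, heights $R=b_1>\dots>b_n>R/2$, and vectors $0=\gamma^1\le\dots\le\gamma^n$ in $\R^n$ with $\gamma^k_j=0$ for $j\ge k$, such that for all $k<l$,
\begin{align}
b_k-b_{k+1}&\ge\lambda/K^2,\label{eq:C1}\\
\|\gamma^l-\gamma^k\|&\le\tfrac12(b_k-b_l),\label{eq:C2}\\
\|(\gamma^l_j)_{k\le j<l}\|&\ge\tfrac2K(b_k-b_l).\label{eq:C3}
\end{align}
\end{lemma}

\paragraph{Scales.} Define the convex function $\Theta(R)=(C_1\mu R_+/p)^p$. For $R>0$,
\begin{equation}\label{eq:Theta}
\Theta'(R)=C_1\ell(\Theta(R))=p\,\Theta(R)/R .
\end{equation}
Define $R_1$ by $\Theta(2R_1)=\Delta$. For $i\ge1$ set
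\[
R_i=4^{1-i}R_1,\qquad s_i=\Theta(2R_i),\qquad K_i=\frac{K(s_i)}{2C_1}\ge64,\qquad\lambda_i=\frac{\Theta'(2R_i)}{\rho}\in(0,\infty].
\]
Let $I\ge1$ be the largest integer with $s_{I+1}\ge\epsilon$. Let $\Theta_i$ agree with $\Theta$ up to $2R_i$ and follow its tangent line after that point. Put $R_0=\infty$ and $\Theta_0=\Theta$. Then $\Theta_0\ge\Theta_1\ge\Theta_2\ge\cdots$.

\paragraph{Blocks.} The indices $1,\dots,n$ are divided into consecutive blocks $B_1,\dots,B_I$. Let $k_i$ be the first index of $B_i$, and put $k_0=1$ and $k_{I+1}=n+1$. We define heights $b_k$ and vectors $\gamma^k\in\R^n$, starting from $\gamma^1=0$.
\begin{itemize}
\item If $R_i\ge2^{10}\lambda_i$, the block is \emph{long}. Its size, its heights and the increments of $\gamma^k$ are those of Lemma~\ref{lem:curve} for $(K_i,R_i,\lambda_i)$, placed on the coordinates in $B_i$. In passing from its last index to $k_{i+1}$, we add $R_i/8$ to the last coordinate of $B_i$. Let $\psi_i(0)=0$ and $\psi_i'(t)=\min\{t/\lambda_i,K_i\}$ for $t\ge0$.
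\item Otherwise the block is \emph{short}. It has $\lfloor K_i^2/256\rfloor$ indices, with strictly decreasing heights in $(R_i/2,R_i]$ beginning at $R_i$, and $\gamma^k$ is constant on it. In passing to $k_{i+1}$, we add $R_i/(8\sqrt{|B_i|})\ge2R_i/K_i$ to every coordinate in $B_i$. Let $\psi_i=0$.
\end{itemize}
Set $b_{n+1}=R_{I+1}$. Each passage between blocks moves $\gamma^k$ by $R_i/8$ and lowers the height by more than $R_i/4$. Hence \eqref{eq:C2} holds for all $1\le k<l\le n+1$. Fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
8\eta\sqrt n\max_{i\le I}K_i\ \le\ \min\Big\{\min_{k\le n}(b_k-b_{k+1}),\ \min_{i\le I}\lambda_i\Big\}.
\end{equation}

\paragraph{The function.} For $y\in\R^n$ and $k\le n+1$, let $w^k=(\gamma^k-2\eta\one-y)_+$. For $k\in B_i$, let
\[
r_k=\big\|((y_j)_+)_{j\in B_i,\,j>k}\big\|,\qquad \pi_k=K_iy_k+\psi_i(r_k),\qquad h_k=b_k+\|w^k\|-\pi_k .
\]
Define
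\begin{equation}\label{eq:f}
f(y)=\max\Big\{\max_{1\le i\le I}\max_{k\in B_i}\Theta_i(h_k),\ \max_{0\le i\le I+1}\Theta_i(\|w^{k_i}\|)\Big\}.
\end{equation}
We call the components of the first kind \emph{pieces} and those of the second kind \emph{walls}. Their \emph{indices} are $k$ and $k_i$, respectively. Each component has the form $\Theta_i(h)$ and is nonincreasing in every coordinate.

We record four elementary facts.
\begin{itemize}
\item[(F1)] For $k<l$, we have $w^k\le w^l$ and $\|w^l\|\le\|w^k\|+\frac12(b_k-b_l)$.
\item[(F2)] If $z\ge tw^k$ with $t\ge0$, the derivative of $\|w^k\|$ along $z$ is at most $-t\|w^k\|$.
\item[(F3)] The function $h_k$ is Lipschitz with constant $1+\sqrt2K_i<2K_i$. It is convex in a short block and $\lambda_i^{-1}$-weakly convex in a long block.
\item[(F4)] If $\Theta_i(h)=\Theta(R)>0$, then $h\ge R$, with equality when $R\le2R_i$. Moreover, $\Theta_i'(h)=\Theta'(\min\{R,2R_i\})$.
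\end{itemize}
For (F3), note that the gradient of $\psi_i(\|y_+\|)$ is the projection of $y/\lambda_i$ onto $\{z\ge0:\|z\|\le K_i\}$.

\subsection{Verification of the KL condition and the subgradient upper bound}

The next lemma is the central estimate. Its constant does not depend on the number of tied pieces. The proof is in Appendix~\ref{app:block}.

\begin{lemma}[Descent within a block]\label{lem:block}
Let $B_i$ be long, and suppose that $h_k(y)$ takes the same value for all $k$ in a set $\cA\subseteq B_i$. Then there is $z\ge0$ with $\|z\|\le108$ and $h_k'(y;z)\le-1$ for all $k\in\cA$.
\end{lemma}

\begin{lemma}[Descent at every level]\label{lem:levels}
Let $f(y)=\Theta(R)$ with $R\ge0$, and write $\bar w=w^{n+1}$.
\begin{itemize}
\item[\rm(i)] $\|\bar w\|\le2R$.
\item[\rm(ii)] If $B_i$ is short or $\|\bar w\|\le R_i/32$, then $h_k\le\|w^k\|+K_i\bar w_k$ for all $k\in B_i$. Consequently, $f(y)=0$ if and only if $\bar w=0$.
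\item[\rm(iii)] If $R>0$, there is $z\ge0$ with $\|z\|\le C_0$ and $f'(y;z)\le-\Theta'(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $i\in\{0,\dots,I+1\}$ be the largest index with $R<2R_i$. Wall $i$ gives $\|w^{k_i}\|\le R$. If $i=I+1$, we are done. Otherwise $b_{k_i}\le2R$ by the choice of $i$, and (F1) gives the claim.

(ii) We have $y_k\ge\gamma_k^{n+1}-2\eta-\bar w_k$, and $2K_i\eta\le R_i/4$ by \eqref{eq:eta}. Therefore
\begin{equation}\label{eq:hk}
h_k\le\|w^k\|+K_i\bar w_k+\tfrac54R_i-K_i\gamma_k^{n+1}-\psi_i(r_k).
\end{equation}
If $B_i$ is short, or $k$ is its last index, then $K_i\gamma_k^{n+1}\ge2R_i$. In the remaining case the last coordinate of the block gives $r_k\ge R_i/8-2\eta-\|\bar w\|\ge R_i/16$. Then
\[
\psi_i(r_k)\ge\tfrac12r_k\min\{r_k/\lambda_i,K_i\}\ge2R_i .
\]
This proves the inequality. The last assertion follows from it, (F1) and (i).

(iii) Call an active piece \emph{easy} if $h_k\le4(\|w^k\|+K_i\bar w_k)$, and call every active wall easy. By (F1) and (F2), an easy component $\Theta_i(h)$ has $h'(y;\bar w)\le-h/4$. Convexity gives $\Theta_i'(h)h\ge\Theta_i(h)=\Theta(R)$. By \eqref{eq:Theta}, the derivative of this component along $z^0=4p\bar w/R$ is at most $-\Theta'(R)$. By (i), $\|z^0\|\le8p$.

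Consider an active piece $k\in B_i$ that is not easy. By (i) and (ii), $B_i$ is long and $R_i<64R$. Also $R\le2R_i$, since otherwise $h_k>2R_i$ and \eqref{eq:hk} would make the piece easy. At most four blocks satisfy these inequalities. In each of them, (F4) shows that all active pieces have $h_k=R$ and $\Theta_i'(h_k)=\Theta'(R)$. Add the directions given by Lemma~\ref{lem:block} for these blocks to $z^0$. By monotonicity, the sum works for every active component.
\end{proof}

We now embed $f$ in a larger space. As in~\cite{DG}, a radial term will make distant queries uninformative. Put
\[
\Lambda=\frac{L}{C_1\mu}\ge128,\qquad H=3R_1+\sum_{B_i\text{ long}}K_i^2\lambda_i,\qquad \bar R=2(C_0+1)H.
\]
For $U\in\R^{d\times n}$ with orthonormal columns, define
\begin{equation}\label{eq:phiU}
\varphi_U(x)=\max\big\{f(U^\top x-\eta\one),\ \Theta(\Lambda(\|x\|-\bar R))\big\}.
\end{equation}

\begin{proposition}\label{prop:member}
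The function $\varphi_U$ belongs to $\cF$. Its minimum is $0$, it is coercive, and its set of minimizers is convex.
\end{proposition}

\begin{proof}
Write $y=U^\top x-\eta\one$.

\emph{Minimizers and initial gap.} By Lemma~\ref{lem:levels}(ii), the zero set is $\{x:\bar w=0,\ \|x\|\le\bar R\}$. It is convex and contains $U(\gamma^{n+1}+\eta\one)$, whose norm is at most $R_1$. The radial term gives coercivity. At $x=0$, \eqref{eq:C2} gives $\|w^k\|\le\frac12(R_1-b_k)$, and so $h_k\le R_1+K_i\eta\le2R_1$. Thus $\varphi_U(0)\le\Delta$.

\emph{Weak convexity.} A piece in a long block has modulus $\Theta'(2R_i)/\lambda_i=\rho$, by (F3). All other components are convex.

\emph{Condition} (B). Let $\varphi_U(x)=s=\Theta(R)>0$. By (F3), (F4) and \eqref{eq:Theta}, the subgradients of an active piece have norm at most
\[
2K_iC_1\ell(\min\{s,s_i\})=K(s_i)\,\ell(\min\{s,s_i\})\le u(s).
\]
Here we used that $K$ is nonincreasing and $u$ is nondecreasing. For an active wall or radial term, the bound is $\Lambda\Theta'(R)=Ls^\theta$. Now let $s=0$. If $p>1$, all components have derivative zero at $x$. If $p=1$, they are all $L$-Lipschitz.

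\emph{Condition} (KL). Again let $s=\Theta(R)>0$. It suffices to find a unit direction along which the derivative is at most $-\Theta'(R)/C_1=-\ell(s)$. If only one term of \eqref{eq:phiU} is active, use $Uz$, with $z$ from Lemma~\ref{lem:levels}(iii), or use $-x$.

Suppose that both are active, so $\|x\|>\bar R$. We claim that every active component $\Theta_i(h)$ of $f$ satisfies
\begin{equation}\label{eq:inward}
h'(y;-y-\eta\one)\le H .
\end{equation}
By convexity, the derivative of $\|w^k\|$ in this direction is at most its value at $-\eta\one$, which is at most $R_1/2$. This settles the walls. For an active piece, $h_k\ge R$, and wall $0$ gives $\|w^k\|\le\|w^1\|+R_1/2\le R+R_1/2$. Hence $\pi_k\le\frac32R_1$. The derivative of $-\pi_k$ is at most
\[
K_iy_k+\psi_i'(r_k)r_k+2K_i\eta\sqrt n\ \le\ \pi_k+\big(\psi_i'(r_k)r_k-\psi_i(r_k)\big)+R_1/4 .
\]
The term in parentheses is zero in a short block and at most $K_i^2\lambda_i/2$ in a long block. This proves \eqref{eq:inward}.

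Take $v=Uz-(C_0+1)x/\|x\|$. By sublinearity, (F4), \eqref{eq:inward} and the choice of $\bar R$, the first term of \eqref{eq:phiU} has derivative at most $-\Theta'(R)/2$ along $v$. The radial term has derivative at most $-\Lambda\Theta'(R)$. Since $\|v\|\le2C_0+1=C_1/2$, (KL) follows.
\end{proof}

\subsection{The lower bound for randomized algorithms}

\begin{lemma}[One coordinate per call]\label{lem:chain}
Let $k\le n$, and suppose that $-2\eta<y_j<0$ for all $j\ge k$. Then $f(y)>\epsilon$ and $f(y)=f(y_1,\dots,y_k,-\eta,\dots,-\eta)$.
\end{lemma}

\begin{proof}
Let $k\in B_i$. We have $h_k>b_k+\|w^k\|>R_i/2$, so $f(y)>s_{i+1}\ge\epsilon$. For $l>k$, (F1) and \eqref{eq:eta} show that $h_l$ and $\|w^l\|$ are at most $b_k+\|w^k\|$. Since the functions $\Theta_i$ decrease with $i$, all components of index greater than $k$ may be dropped from \eqref{eq:f}. For $l\le k$ and $j>k$, both $w^l_j$ and $(y_j)_+$ vanish. So the remaining components do not depend on $y_j$ in the stated range.
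\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $L\ge128C_1\mu$ and $\epsilon\le4^{-p}\Delta$. There are $c,C>0$, depending only on $\theta$, such that
\[
\cT(\epsilon)\ \ge\ n\ \ge\ c\int_\epsilon^\Delta K(s)^2N(s)^{1-C/K(s)^2}\,\frac{ds}{s}.
\]
\end{theorem}

\begin{proof}
We first observe that there is $R^\dagger$, independent of $d$, such that
\[
\Theta(\Lambda(t-\bar R))>\max\Big\{\Delta,\ \max_{\|z\|\le t}f(z-\eta\one)\Big\}\qquad\text{for }t>R^\dagger .
\]
If $p>1$, wall $0$ is at most $\Theta(t)$ and the other components grow at most linearly. If $p=1$, every inner function $h$ has Lipschitz constant less than $2K_i=\Lambda$. Either way the inequality holds for large $t$.

We now use a random rotation, following~\cite{WS,CDHS}. Choose the orthonormal columns $U_1,\dots,U_n$ uniformly at random, and fix the seed of the algorithm. Let $\varphi^{(k)}$ be obtained from \eqref{eq:phiU} by replacing the last $n-k$ arguments of $f$ by $-\eta$. It depends only on $U_1,\dots,U_k$.

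Let $\tilde x^1,\dots,\tilde x^n$ be the points produced when the $k$th query is answered according to $\varphi^{(k)}$. Then $\tilde x^k$ depends only on $U_1,\dots,U_{k-1}$. Given these columns, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Consider the event that, for every $k\le n$,
\[
\|\tilde x^k\|>R^\dagger\qquad\text{or}\qquad|\langle U_j,\tilde x^k\rangle|<\eta\ \text{ for all }j\ge k .
\]
By Chebyshev's inequality, it fails with probability at most $n^2(R^\dagger)^2/(\eta^2(d-n))$. This is at most $1/4$ for large $d$.

On this event, Lemma~\ref{lem:chain} and the choice of $R^\dagger$ show that $\varphi_U=\varphi^{(k)}$ near $\tilde x^k$ and that $\varphi_U(\tilde x^k)>\epsilon$. By induction, $\tilde x^1,\dots,\tilde x^n$ are the actual first $n$ points of the algorithm on $\varphi_U$. Averaging over the seed, we find a matrix $U$ for which all these points have gap above $\epsilon$ with probability at least $3/4$. Counting the output as one of the points, we conclude that $n-1$ calls do not suffice.

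It remains to estimate $n$. By \eqref{eq:Theta},
\[
\frac{R_i}{\lambda_i}=\frac{p}{2C_1^2}\big(N(s_i)-1\big).
\]
In a short block, $N(s_i)$ is therefore bounded in terms of $\theta$. In a long block, Lemma~\ref{lem:curve} applies. In both cases $|B_i|\ge cK(s_i)^2N(s_i)^{1-C/K(s_i)^2}$. The intervals $[s_{i+2},s_i]$, $i\le I$, cover $[\epsilon,\Delta]$, and the ratio of their endpoints is $16^p$. Summing over $i$ and adjusting $c$ and $C$ completes the proof.
\end{proof}

\begin{remark}
The proof works for any oracle whose answer depends only on the function near the query point. The bound also applies to the composite constrained model of~\cite{ZZZ}, which contains \eqref{eq:problem}.
\end{remark}

\begin{remark}
Take $\theta=0$, $G=0$, $\rho>0$ and $\mu=2\varepsilon$. Suppose that the Moreau envelope with parameter $1/(2\rho)$ has gradient norm at most $\varepsilon$ at $x$. By (KL) the proximal point of $x$ is a minimizer, so $\gap(x)\le L\varepsilon/(2\rho)$. For all sufficiently small $\varepsilon$, Theorem~\ref{thm:lower} therefore recovers the stationarity bound $\Omega(\rho L^2\Delta/\varepsilon^4)$ of~\cite{LP}, on functions whose stationary points are all global minimizers.
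\end{remark}

\section{Extension to stochastic subgradient methods}\label{sec:sto}

Let $\theta=1/2$ and $\kappa=\mu^{-2}$. We keep weak convexity, (KL) and $\gap(0)\le\Delta$. The oracle now returns only a random vector $g(x,\xi)$, with a fresh $\xi$ at each call, such that
\begin{equation}\label{eq:sto}
\E\,g(x,\xi)\in\partial\varphi(x),\qquad \E\|g(x,\xi)\|^2\le L^2\gap(x)+G^2 .
\end{equation}
The second condition is (B$_{\rm G}'$) of~\cite{ZZZ}.

\begin{theorem}[Exact and stochastic subgradients have the same complexity]
There are absolute constants $c,C>0$ with the following property. Suppose that $\kappa L^2\ge C$, $\ln(1+\rho\kappa)\le\kappa L^2$ and $\epsilon\le c\Delta$. Then the worst-case number of calls to an oracle satisfying \eqref{eq:sto} that are needed to reach gap $\epsilon$ with probability $1/2$ has order
\[
(1+\rho\kappa)\,\kappa\Big(L^2\ln\frac\Delta\epsilon+\frac{G^2}\epsilon\Big).
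\]
This order is attained by the restarted iteration $x^{k+1}=x^k-\alpha g(x^k,\xi_k)$.
\end{theorem}

\begin{proof}
The least-norm subgradient of a function in $\cF$ satisfies \eqref{eq:sto}. So Corollary~\ref{cor:table} gives the lower bound.

For the upper bound we use the Moreau envelope recursion of~\cite{DD,ZZZ}. Let $\lambda=1/(2\rho+1/\kappa)$ and $\varphi_\lambda(x)=\min_z\{\varphi(z)+\frac1{2\lambda}\|z-x\|^2\}$. Denote the minimizer by $\hat x$, and put $A=\varphi(x)-\varphi(\hat x)\ge\frac1{2\lambda}\|x-\hat x\|^2$.

Since $(x-\hat x)/\lambda\in\partial\varphi(\hat x)$, (KL) gives $\gap(\hat x)\le2\kappa A/\lambda$. As $\lambda\le\kappa$, it follows that $\gap(x)\le3\kappa A/\lambda$. By \eqref{eq:wc},
\[
\langle\E\,g(x,\xi),x-\hat x\rangle\ge\frac A2\ge\frac{\lambda}{6\kappa}\gap(x).
\]
Use $\hat x$ as a trial point in the definition of $\varphi_\lambda(x-\alpha g)$. With $\alpha=\lambda/(24\kappa(L^2+G^2/s))$, we obtain
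\begin{align*}
\E\,\varphi_\lambda(x-\alpha g)&\le\varphi_\lambda(x)-\frac{\alpha}{6\kappa}\gap(x)+\frac{\alpha^2}{2\lambda}\big(L^2\gap(x)+G^2\big)\\
&\le\varphi_\lambda(x)-\frac{\alpha}{48\kappa}\big(7\gap(x)-s\big).
\end{align*}
Suppose that $\E\gap(x^0)\le s$, and take $T=\lceil48\kappa/\alpha\rceil$ steps. Summing, and using $\varphi^*\le\varphi_\lambda\le\varphi$, we see that a uniformly chosen point among $x^0,\dots,x^{T-1}$ has expected gap at most $2s/7$. Restart from it with $s/2$ in place of $s$. Each stage costs $O((1+\rho\kappa)\kappa(L^2+G^2/s))$ calls. Continue until $s\le\epsilon/2$, and apply Markov's inequality.
\end{proof}

\appendix
\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

Put
\[
m=\lfloor K^2/512\rfloor\ge8,\qquad q=2^m,\qquad\tau=\lambda/K^2,\qquad n=\big\lfloor(R/(6\tau))^{m/(m+2)}\big\rfloor .
\]
The stated bound on $n$ follows from $2/(m+2)\le1024/K^2$ and $K^{-2048/K^2}\ge1/8$.

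Let $\nu(k)$ be the largest integer $\nu$ such that $q^\nu$ divides $k$. Let $e_j$ be the coordinate vectors, with $e_j=0$ for $j\le0$. Starting from $b_1=R$ and $\gamma^1=0$, define
\[
\tau_k=\tau(4q)^{\nu(k)},\qquad b_{k+1}=b_k-\tau_k,\qquad
\gamma^{k+1}=\gamma^k+\frac{\tau_k}{\sqrt{8m}}\sum_{t=0}^{q-1}\frac{e_{k-tq^{\nu(k)}}}{\sqrt{t+1}} .
\]
The monotonicity and support properties hold, as does \eqref{eq:C1}. Since $\sum_{t<q}1/(t+1)\le2m$, the $k$th increment has norm at most $\tau_k/2$. This gives \eqref{eq:C2}.

Fix $k<l$. Let $\nu$ be the largest value of $\nu(j)$ on $[k,l)$, and let $a$ be the number of multiples of $q^\nu$ in this interval. Then $1\le a<q$. For $0\le t\le\nu$, the interval contains fewer than $(a+1)q^t\le2aq^t$ multiples of $q^{\nu-t}$. Therefore
\begin{equation}\label{eq:time}
b_k-b_l\le\sum_{t=0}^{\nu}2aq^t\,\tau(4q)^{\nu-t}\le\tfrac83\,a\tau(4q)^\nu .
\end{equation}

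Number the $a$ multiples of $q^\nu$ from right to left. The coordinate at the $j$th of them receives contributions from $j$ of the corresponding increments. So its value in $\gamma^l$ is at least
\[
\frac{\tau(4q)^\nu}{\sqrt{8m}}\sum_{t=1}^j\frac1{\sqrt t}\ \ge\ \tau(4q)^\nu\sqrt{\frac{j}{8m}} .
\]
Summing the squares and using \eqref{eq:time}, we obtain
\[
\|(\gamma^l_j)_{k\le j<l}\|\ge\frac{a\tau(4q)^\nu}{4\sqrt m}\ge\frac{3}{32\sqrt m}(b_k-b_l)\ge\frac2K(b_k-b_l).
\]
This is \eqref{eq:C3}.

Finally take $k=1$ and $l=n$ in \eqref{eq:time}. Then $aq^\nu\le n$ and $4^\nu\le n^{2/m}$, so $b_1-b_n\le\frac83\tau n^{1+2/m}<R/2$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Write $K,\lambda,\psi$ for $K_i,\lambda_i,\psi_i$. Put $\sigma_k=\|((y_j)_+)_{j\in B_i,\,j\ge k}\|$, which is nonincreasing in $k$. Say that $z\ge0$ \emph{covers} $k$ if $h_k'(y;z)\le-1$. By monotonicity, a sum of nonnegative vectors covers every index covered by one of them.

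For any set $S\subseteq\cA$, the vector $\one_S/K$ covers $S$. We may therefore assume $|\cA|>\lceil16K^2\rceil$. Let $\cA_0$ consist of the $\lceil16K^2\rceil$ largest elements of $\cA$, and put
\[
l=\min\cA_0,\qquad D=\|w^l\|,\qquad t_k=b_k-b_l .
\]
For $k<k'$ in $\cA$, the equality $h_k=h_{k'}$ and (F1) give
\begin{equation}\label{eq:pi}
\tfrac12(b_k-b_{k'})\le\pi_k-\pi_{k'}\le b_k-b_{k'} .
\end{equation}
Every coordinate satisfies $y_j\ge-2\eta-w^l_j$, and some $j\in\cA_0$ has $w_j^l\le D/(4K)$. For this $j$, \eqref{eq:pi} and \eqref{eq:eta} yield
\begin{equation}\label{eq:pil}
\pi_l\ge\pi_j\ge Ky_j\ge-(D+\lambda)/4 .
\end{equation}
We cover $\cA$ by three vectors.

\medskip\noindent\emph{First vector.} Let $S$ consist of $\cA_0$, the indices $k\in\cA$ with $0<t_k\le8\lambda$, and the indices $k\in\cA$ with $\sigma_k\le\lambda$ and $y_k\ge\lambda/K$. By \eqref{eq:C1}, the second group has at most $8K^2$ elements. The third has at most $K^2$, because the squares of its coordinates sum to at most $\lambda^2$. Thus $\one_S/K$ has norm at most $6$.

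\medskip\noindent\emph{Second vector.} If $0<t_k\le D$, then $\|w^k\|\ge D/2$ by (F1). By (F2), all such indices are covered by $2w^l/D$, which has norm $2$. If $D=0$, this vector is not needed.

\medskip\noindent\emph{Third vector.} Let $\cA_1$ be the set of remaining indices, and assume that it is nonempty. Each $k\in\cA_1$ has $t_k>\max\{D,8\lambda\}$. By \eqref{eq:pi} and \eqref{eq:pil},
\[
\pi_k\ge\frac{t_k}2-\frac{D+\lambda}4>\frac{t_k}5>\frac32\lambda .
\]
If $\sigma_k\le\lambda$, then $y_k<\lambda/K$ because $k\notin S$, and this would give $\pi_k\le\frac32\lambda$. Moreover, $\pi_k\le2K\sigma_k$ always holds. Hence
\begin{equation}\label{eq:sigma}
\sigma_k>\lambda\quad\text{and}\quad D<10K\sigma_k\qquad\text{for all }k\in\cA_1 .
\end{equation}

Let $k'=\min\cA_1$ and $k''=\max\cA_1$. We claim that
\begin{equation}\label{eq:ratio}
\sigma_{k'}\le100K\sigma_{k''}.
\end{equation}
Suppose not, and write $\sigma=\sigma_{k'}$. By \eqref{eq:sigma} and \eqref{eq:eta},
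\[
D<\sigma/10,\qquad K\lambda<\sigma/100,\qquad2\eta\sqrt n<\sigma/100 .
\]
We have $\psi(t)\ge Kt-K^2\lambda/2$ and $y_{k'}\ge(y_{k'})_+-D-2\eta$. Therefore
\[
\pi_{k'}\ge K\big(\sigma-D-2\eta-K\lambda/2\big)\ge0.88K\sigma,\qquad\pi_{k''}\le2K\sigma_{k''}\le0.02K\sigma .
\]
By \eqref{eq:pi}, $b_{k'}-b_{k''}\ge0.8K\sigma$. Then \eqref{eq:C3} gives $\|(\gamma_j^{k''})_{k'\le j<k''}\|\ge1.6\sigma$. On the other hand,
\[
0\le\gamma_j^{k''}\le\gamma_j^l\le w_j^l+2\eta+(y_j)_+,
\]
so the same norm is at most $D+2\eta\sqrt n+\sigma<1.2\sigma$. This contradiction proves \eqref{eq:ratio}.

Let $v$ have the coordinates $(y_j)_+$ for $j\in B_i$ with $j\ge k''$, and zeros elsewhere. Then $\|v\|=\sigma_{k''}$. For $k\in\cA_1$ with $k<k''$, we have $r_k\le\sigma_{k'}$, so \eqref{eq:sigma} and \eqref{eq:ratio} give
\[
\pi_k'(y;v)=\min\Big\{\frac1\lambda,\frac K{r_k}\Big\}\,\sigma_{k''}^2\ge\frac{\sigma_{k''}}{100}.
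\]
For $k=k''$, we have $\pi_k'(y;v)=K(y_k)_++\psi'(r_k)r_k$. One of $(y_k)_+$ and $r_k$ is at least $\sigma_{k''}/2>\lambda/2$, so this derivative is at least $\sigma_{k''}/4$. Thus $100v/\sigma_{k''}$ covers $\cA_1$.

The sum of the three vectors covers $\cA$ and has norm at most $6+2+100=108$. \qed

\end{document}
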